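# On the pointwise mean squared error of multidimensional wavelet estimation when the basis is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** A wavelet thresholding estimator converges at a polynomial rate at a point $x_0$ as soon as the coefficients of the wavelets that do not vanish at $x_0$ decay with some exponent $\alpha>0$. We determine what remains of this property when the basis is an unknown member of a finite family of at least two compactly supported, Hölder continuous, orthonormal wavelet bases. We estimate a bounded continuous function on $[0,1]^d$ from $n$ independent observations, in the density model or in Gaussian regression with uniform design. The decay is assumed at an interior point $x_0$ and on at least a fraction $\theta<1$ of every small cube centred at $x_0$. If $\theta<1/2$, no estimator is uniformly consistent. If $\theta>1/2$ and $d\ge2$, the minimax mean squared error has the exact order $(\ln n)^{-2-2R/(d-1)}$ for every $\alpha$, where $R$ is the smallest number of vanishing moments in the family. If $\theta>1/2$, $d=1$ and the regularity of the wavelets exceeds $\alpha$, the usual rate $n^{-2\alpha/(2\alpha+1)}$ is preserved.

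**AMS 2000 subject classifications:** 62G07, 62G08, 62G20, 42C40.

**Keywords and phrases:** Pointwise mean squared error, Minimax lower bounds, Choice of a wavelet basis, Adaptation.

## 1. Introduction

Since Donoho and Johnstone (1994a), one of the main arguments for wavelet thresholding has been its local character: the accuracy at a point is governed by the few coefficients located there. Chesneau and Navarro (2017) proved a general multidimensional form of this principle. Their class $\Lambda_d^\alpha(x_0,M)$ constrains only the coefficients of the wavelets that do not vanish at $x_0$. Over this class, in density estimation and in regression, a term-by-term thresholding estimator has mean squared error $O((\ln n/n)^{2\alpha/(2\alpha+d)})$ at $x_0$, without knowledge of $\alpha$.

The estimator does need to know the basis. Decay in the cone of influence of a point is weaker than pointwise Hölder regularity (Jaffard (1991), Mallat and Hwang (1992)), and the class changes with the wavelet. A natural improvement would be one estimator that satisfies the bound for several bases at once, for instance for two Daubechies wavelets of different orders.

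Under integrated losses such improvements are cheap. See Donoho and Johnstone (1994b) for the selection of a basis from a library, and Chesneau and Lecué (2009) for the aggregation of thresholding estimators. At a point, unknown smoothness costs a logarithmic factor (Lepski (1990), Brown and Low (1996), Cai (2003)), and Serdyukova (2026) gives lower bounds for an unknown orientation. Goldenshluger and Lepski (2008) select among general linear estimators, but their kernels must commute and their bound involves the bias at neighbouring points. The closest general theory is that of Cai and Low (2004, 2005), who express the risk over a finite union of convex classes through a modulus of continuity. We know of no determination of the pointwise risk when the unknown structure is the wavelet basis.

We show that the improvement is impossible: for any two distinct compactly supported, Hölder continuous, orthonormal wavelet bases, no estimator is uniformly consistent over the union of the two classes. One may suspect that this happens only because the decay is assumed at a single point. We therefore also assume it on a fraction $\theta<1$ of every small cube centred at $x_0$, and we find the minimax rate for $\theta\ne1/2$. Inconsistency persists for $\theta<1/2$. In dimension one, for wavelets of regularity greater than $\alpha$, any $\theta>1/2$ restores the usual rate. In dimension $d\ge2$ no $\theta<1$ does, and for $\theta>1/2$ the exact rate is
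$$(\ln n)^{-2-2R/(d-1)} .$$
It depends on the smallest number $R$ of vanishing moments and not on $\alpha$.

Section 2 describes the bases and the classes. The main theorem is stated in Section 3. Section 4 shows that the multidimensional lower bound also holds on average over the good points, and gives an adaptive basis-free estimator in dimension one. All proofs are in Section 5.

## 2. Multidimensional wavelet bases

By a *wavelet system* we mean a real, compactly supported, Hölder continuous, orthonormal scaling function $\phi$ of a multiresolution analysis, together with its wavelet $\psi$. We normalize them by $\int\phi=1$ and
$$\phi=\sum_{k=0}^Na_k\phi_{1,k},\qquad \psi=\sum_{k=0}^N(-1)^ka_{N-k}\phi_{1,k},\qquad a_0a_N\neq0,$$
where $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$. Both supports then have convex hull $[0,N]$, and $\sum_k\phi(\cdot-k)=1$. Examples are all Daubechies wavelets other than Haar, the symlets and the coiflets.

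A function $u$ has $R$ *vanishing moments* if $\int t^ku(t)dt=0$ for $0\le k<R$. The system is *of class* $C^r$ if $\phi^{(\lceil r\rceil-1)}$ is Hölder continuous with exponent $r-\lceil r\rceil+1$. In that case $\psi$ has at least $\lceil r\rceil$ vanishing moments. See Daubechies (1992) for these facts.

Let $\Phi=\phi\otimes\dots\otimes\phi$, and let $\Psi_1,\dots,\Psi_{2^d-1}$ be the tensor products of $\phi$ and $\psi$ with at least one factor $\psi$. Put $\Psi_{j,k,u}=2^{jd/2}\Psi_u(2^j\cdot-k)$, and define $\Phi_{j,k}$ likewise. We call $j$ the level. An orthonormal basis of $\mathbb L_2([0,1]^d)$, starting at a level $\tau$, is obtained by periodization or by the construction of Cohen *et al.* (1993). In both cases the wavelets are orthogonal to the constants, the regularity is preserved, and only functions supported within $O(2^{-j})$ of the boundary are modified.

Let $d_{j,k,u}$ be the wavelet coefficients of $f$, and let $\alpha,M>0$. Following Chesneau and Navarro (2017), write $f\in\Lambda_{d,\phi}^\alpha(x,M)$ if
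$$|d_{j,k,u}|\le M2^{-j(\alpha+d/2)}\quad\text{whenever } j\ge\tau\text{ and }\Psi_{j,k,u}(x)\ne0 .$$
The set of *good points* of $f$ is the closed set
$$\mathcal E_\phi(f)=\{x\in[0,1]^d:\ f\in\Lambda^\alpha_{d,\phi}(x,M)\}.$$

Distances are taken in the sup norm, $|A|$ is the Lebesgue measure of $A$, and $Q(x,h)=x+[-h,h]^d$. Fix $B\ge2$, a point $x_0$, and $h_0>0$ such that $Q_0=Q(x_0,h_0)\subset(0,1)^d$. For $\theta\in[0,1)$, let $\mathcal F_\phi(\theta)$ be the set of continuous functions $f$ on $[0,1]^d$ such that
$$\|f\|_\infty\le B,\qquad x_0\in\mathcal E_\phi(f),\qquad |\mathcal E_\phi(f)\cap Q(x_0,h)|\ge\theta(2h)^d\ \text{ for all }h\le h_0 .$$
Thus $\mathcal F_\phi(0)$ consists of the continuous members of $\Lambda_{d,\phi}^\alpha(x_0,M)$ bounded by $B$.

## 3. Main theorem

We consider two models.

* **Regression.** We observe $n$ i.i.d. pairs $(X_l,Y_l)$ with $Y_l=f(X_l)+\epsilon_l$. Here $X_l$ is uniform on $[0,1]^d$, and $\epsilon_l\sim\mathcal N(0,1)$ is independent of $X_l$.
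* **Density.** We observe i.i.d. $X_1,\dots,X_n$ with density $f$. The classes are then restricted to densities, and we set $Y_l=1$.

For a known Daubechies system $\phi$, Chesneau and Navarro (2017, Proposition 4.1 and inequality (5.7)) show that in both models the hard thresholding estimator $\hat f_\phi$ satisfies
$$\sup_{f\in\mathcal F_\phi(0)}E\big((\hat f_\phi(x_0)-f(x_0))^2\big)\le C\Big(\frac{\ln n}{n}\Big)^{2\alpha/(2\alpha+d)}.\tag{3.1}$$
For a set $\mathcal L$ of wavelet systems, define
$$\mathcal R_n(\theta)=\inf_{\hat T}\ \max_{\phi\in\mathcal L}\ \sup_{f\in\mathcal F_\phi(\theta)}E\big((\hat T-f(x_0))^2\big).$$
The infimum is over all estimators, which may depend on $\mathcal L$ and on all the parameters of the classes.

**Theorem 3.1.** *Let $\mathcal L$ be a finite set of at least two wavelet systems, and let $R\ge1$ be the smallest of their numbers of vanishing moments. Let $\alpha,M>0$. In both models, as $n\to\infty$:*

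(i) *if $d\ge1$ and $0\le\theta<1/2$, then $\mathcal R_n(\theta)\asymp1$;*

(ii) *if $d\ge2$ and $1/2<\theta<1$, then*
$$\mathcal R_n(\theta)\asymp(\ln n)^{-2-2R/(d-1)};$$

(iii) *if $d=1$, $1/2<\theta<1$, and every system in $\mathcal L$ is of class $C^r$ for some $r>\alpha$, then $\mathcal R_n(\theta)\asymp n^{-2\alpha/(2\alpha+1)}$.*

The lower bounds in (i) and (ii) start from the fact that two distinct multiresolution analyses have only polynomials in common. By duality, a function with $R$ vanishing moments is the sum of two functions, each invisible at coarse levels to one of the bases.

For (ii), we use this splitting to spread mass from a coarse grid to finer and finer grids, along tubes of relative width $w$. About $\ln n$ scales are needed to pass below the resolution of the sample. The tubes occupy a volume of order $w^{d-1}\ln n$, which must be small, and the splitting multiplies amplitudes by $w^{-(R+d-1)}$. This gives the exponent. For the matching upper bound, we find a scale at which a test function can avoid all wide tubes.

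**Remark 3.1** (On the scope). *The lower bounds hold a fortiori in larger models, such as the mixing regression model of Chesneau and Navarro (2017). The densities built for (i) depend only on the first coordinate and lie in $[1/2,3/2]$, so that lower bound also covers their conditional density problem. Our upper bounds are proved for independent observations. The case $\theta=1/2$ is not treated.*

## 4. Complements to Theorem 3.1

### 4.1. Estimation at most points in a multidimensional setting

The bound (3.1) applies at every point of $\mathcal E_\phi(f)$. The next result shows that, when $\phi$ is unknown, it cannot be matched even on average over this set, and even when the set fills nearly the whole cube.

**Proposition 4.1.** *Let $d\ge2$ and $0<\varepsilon<1/4$, and let $\mathcal L,R,\alpha,M$ be as in Theorem 3.1. In both models there is $c>0$ with the following property for $n$ large enough. For every jointly measurable estimator $\tilde f$, there are $\phi\in\mathcal L$ and a continuous density $f$ with values in $[1/2,3/2]$ such that*
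$$|\mathcal E_\phi(f)|\ge1-\varepsilon,\qquad \int_{\mathcal E_\phi(f)}E\big((\tilde f(x)-f(x))^2\big)dx\ge c(\ln n)^{-2-2R/(d-1)}.$$

### 4.2. Basis-free estimation in dimension one

For $d=1$, the primitive of a wavelet vanishes outside its support. Large coefficients therefore disturb the primitive of $f$ only on a minority of points. This suggests a fit of the least median of squares type (Rousseeuw (1984)) to the empirical primitive.

**Estimator.** Put $\hat\mu(A)=n^{-1}\sum_lY_l\mathbf 1_A(X_l)$. For $t\in[0,1]$, let $t_n$ be the point of $x_0+\mathbb Z/n$ between $x_0$ and $t$ that is closest to $t$. Set $\hat F(t)=\hat\mu((x_0,t_n])$ for $t\ge x_0$, and $\hat F(t)=-\hat\mu((t_n,x_0])$ otherwise.

Fix $\theta\in(1/2,1)$ and an integer $q\ge1$. For a polynomial $P$ of degree at most $q$, let
$$\ell_h(P)=\min\big\{y\ge0:\ |\{t\in Q(x_0,h):|\hat F(t)-P(t)|\le y\}|\ge2\theta h\big\}.$$
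Enumerate these polynomials with rational coefficients, let $\hat P_h$ be the first with $\ell_h(\hat P_h)\le\inf\ell_h+1/n$, and put $\hat f_h=\hat P_h'(x_0)$.

The bandwidth is chosen by the method of Lepski (1990), among the powers of $2$ in $[\ln n/n,\min(x_0,1-x_0)]$. Let $\hat h$ be the largest $h$ such that
$$|\hat f_h-\hat f_{h'}|\le2\kappa\sqrt{\ln n/(nh')}\quad\text{for all }h'\le h,$$
where $\kappa=\kappa(\theta,q,B)$ is a large constant. Let $\hat T$ be $\hat f_{\hat h}$ truncated to $[-B,B]$. It does not depend on $\phi$, $\alpha$, $M$ or $h_0$.

**Proposition 4.2.** *Let $d=1$ and $1/2<\theta<1$. In both models, for every wavelet system $\phi$ of class $C^r$ with $0<\alpha<r\le q$, there is $C>0$ such that, for $n$ large enough,*
$$\sup_{f\in\mathcal F_\phi(\theta)}E\big((\hat T-f(x_0))^2\big)\le C\Big(\frac{\ln n}n\Big)^{2\alpha/(2\alpha+1)}.$$

Let $f$ be continuous and bounded by $B$. By the Lebesgue density theorem, $f\in\mathcal F_\phi(\theta)$ for almost every $x_0\in\mathcal E_\phi(f)$, with $h_0$ depending on $x_0$. So $\hat T$ attains the rate (3.1) at almost every good point of each such basis.

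## 5. Proofs

Constants $C$ and $c$ may change from line to line and never depend on $n$. When a small parameter $\eta$ is present, they do not depend on it unless written $C_\eta$ or $c_\eta$.

We use the following consequence of the Remez and Markov inequalities (see Borwein and Erdélyi (1995)). If $P$ has degree at most $q$, $I$ is an interval, $A\subset I$ and $|A|\ge\delta|I|$, then
$$\sup_I|P|+|I|\sup_I|P'|\le C(q,\delta)\sup_A|P|.\tag{5.1}$$

Except in Lemma 5.5, $N$ is the largest support length among the systems considered. Let $\delta_0$ be the distance from $Q_0$ to the boundary of the unit cube, so that $h_0\le1/2-\delta_0$. Fix $j_*\ge\tau$ such that $N2^{-j_*}\le\delta_0/2$ and such that, in each basis, the functions of level at least $j_*$ whose supports meet $Q_0$ are unmodified.

### 5.1. Tools for the lower bounds

Fix two distinct systems $\phi^{(1)},\phi^{(2)}\in\mathcal L$, one of which has exactly $R$ vanishing moments. Write $\mathcal E_i$ and $\mathcal F_i$ for the corresponding sets and classes.

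In any dimension, let $G_l^i$ be the space of continuous functions on the whole space that are orthogonal to every $\Phi^{(i)}_{l,k}$. These spaces have the following immediate properties.

* $G^i_{l+1}\subset G^i_l$.
* If $g\in G^i_l$ and $k\in2^{-l}\mathbb Z^d$, then $g(2^j\cdot-k)\in G^i_{l+j}$.
* A tensor product of continuous functions belongs to $G_l^i$ if one of its factors does.
* A member of $G_0^i$ has integral zero if it is compactly supported, and mean zero if it is $1$-periodic.

The *$i$-shadow* of $g$ is the union of $\operatorname{supp}g$ and of the supports of the wavelets $\Psi^{(i)}_{j,k,u}$ on $\mathbb R^d$, $j\ge j_*$, that are not orthogonal to $g$. It lies within $N2^{-j_*}$ of $\operatorname{supp}g$. If $g\in G_l^i$, it lies within $N2^{-l}$ of $\operatorname{supp}g$, since $g$ is then orthogonal to all wavelets of level less than $l$.

Put $c_*=\min(1/2,M2^{-j_*(\alpha+d/2)})$. We shall use the following criterion.

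**(S)** *Let $f$ be a constant plus a locally finite sum of continuous functions, with $|f-1|\le c_*$ on $[0,1]^d$. Then every point of $Q_0$ outside the $i$-shadows of these functions belongs to $\mathcal E_i(f)$, and $f$ equals the constant there.*

Indeed, the relevant coefficients vanish at levels $j\ge j_*$, and are at most $\|f-1\|_2\le c_*$ at lower levels.

**Lemma 5.1.** *Let $\mathcal U$ be a space of compactly supported continuous functions with a given spanning family, and let $\varphi_1,\dots,\varphi_q$ be bounded continuous functions. There are at most $q$ members $e_s$ of the family and a constant $C$ such that, for each $u\in\mathcal U$, some $u-\sum_s\lambda_se_s$ with $|\lambda_s|\le C\|u\|_1$ is orthogonal to $\varphi_1,\dots,\varphi_q$.*

*Proof.* Choose the $e_s$ so that their images under $u\mapsto(\langle u,\varphi_k\rangle)_{k\le q}$ form a basis of the range. □

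**Lemma 5.2.** *There is $C_0$ such that every continuous $u$ supported in $[-1,1]$ with $R$ vanishing moments can be written as $u=g_1+g_2$, where $g_i\in G_0^i$ is supported in $[-C_0,C_0]$ and $\|g_i\|_\infty\le C_0\|u\|_\infty$.*

*Proof.* Let $S_i$ be the space of all sums $\sum_kc_k\phi^{(i)}(\cdot-k)$, with arbitrary coefficients, and let $S=S_1\cap S_2$. We first show that $S$ consists of polynomials of degree less than $R$.

Put $\gamma_k=\langle\phi^{(1)},\phi^{(2)}(\cdot-k)\rangle$ and $\tilde\gamma_k=\gamma_{-k}$. The two coefficient sequences $c,c'$ of a member of $S$ satisfy $c'=\gamma*c$ and $c=\tilde\gamma*c'$. Hence $c=\tilde\gamma*\gamma*c$. If $\tilde\gamma*\gamma$ were the unit sequence, the finitely supported sequence $\gamma$ would have a single nonzero term, equal to $\pm1$. Then $\phi^{(1)}=\pm\phi^{(2)}(\cdot-k)$, and the normalization would give $\phi^{(1)}=\phi^{(2)}$. So $c$ satisfies a fixed nontrivial linear recurrence, and $\dim S<\infty$.

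The space $S$ is invariant under integer translations and under $F\mapsto F(\cdot/2)$. The latter map is injective, hence bijective on $S$. Therefore $S$ is invariant under dyadic translations and, being closed for locally uniform convergence, under all translations. These form a continuous one-parameter group on a finite-dimensional space. So the members of $S$ are smooth, and $\partial=d/dt$ maps $S$ to itself.

The dilation conjugates $\partial$ to $\partial/2$. Thus $\partial$ is nilpotent on $S$, and $S$ consists of polynomials. If one of them had degree at least $R$, then $S$ would contain $1,t,\dots,t^R$. Since $S$ is orthogonal to both wavelets, this contradicts the definition of $R$.

Now let a linear form on $C_c(\mathbb R)$ vanish on $G_0^i\cap C_c(\mathbb R)$. It factors through $u\mapsto(\langle u,\phi^{(i)}(\cdot-k)\rangle)_k$, so it is integration against a member of $S_i$. A form that vanishes on both spaces is thus integration against a member of $S$, and it vanishes on every $u$ with $R$ vanishing moments. By linear algebra, every such $u$ is the sum of compactly supported members of $G_0^1$ and $G_0^2$.

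For the uniform bounds, apply Lemma 5.1 to the space of functions in the statement and to the translates of $\phi^{(1)}$ that meet $[-1,1]$. This gives $u-\sum\lambda_se_s\in G_0^1$, and it remains to split the finitely many $e_s$. □

Fix a smooth $\zeta$ supported in $[-1,1]$ with $\sum_k\zeta(\cdot-k)=1$. If $u=U^{(R)}$, then
$$u=\sum_{k\in\mathbb Z}\big(\zeta(2^m\cdot-k)\,U\big)^{(R)}.\tag{5.2}$$
The $k$-th term is supported in $2^{-m}[k-1,k+1]$ and has $R$ vanishing moments.

**Lemma 5.3.** *Let $u$ be continuous and $1$-periodic with mean zero, and let $m\ge0$. Then $u=g_1+g_2$, where $g_i\in G_m^i$ is $1$-periodic and $\|g_i\|_\infty\le C(\|u\|_\infty+2^{mR}\int_0^1|u|)$.*

*Proof.* Successive primitives of mean zero give a periodic $U$ with $U^{(R)}=u$ and $\|U^{(s)}\|_\infty\le\int_0^1|u|$ for $s<R$. Each term of (5.2) then satisfies the stated bound. Split these terms by Lemma 5.2 at level $m$, periodically in $k$. The resulting supports have bounded overlap. □

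The last tool is the moment-matching duality of Lepski *et al.* (1999). Related priors with a dominant atom are used for mean-shift contamination by Carpentier *et al.* (2021) and Kotekal and Gao (2024).

**Lemma 5.4.** *Let $J\ge1$ be an integer and $0<\eta\le1/2$. There are probability measures $\nu_1,\nu_2$ on $[-J/\eta,J/\eta]$ with the same first $J$ moments such that $\nu_1(\{0\})\ge1-\eta$ and $\nu_2(\{1\})\ge1-\eta$.*

*Proof.* Let $T=J/\eta$, and let $P$ have degree at most $J$. Bernstein's inequality $|P'(t)|\le J(T^2-t^2)^{-1/2}\sup_{[-T,T]}|P|$ gives $|P(1)-P(0)|\le2\eta\sup_{[-T,T]}|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-T,T]$, of total variation at most $2\eta$, with $P(1)-P(0)=\int Pd\mu$ for all such $P$. Taking $P=1$ shows that $\mu_+$ and $\mu_-$ have the same mass, at most $\eta$. Add a unit atom at $0$ to $\mu_+$ and a unit atom at $1$ to $\mu_-$, and normalize. □

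### 5.2. Proof of Theorem 3.1 (i)

The estimator $0$ gives $\mathcal R_n(\theta)\le B^2$. For the lower bound we use functions of the first coordinate $t$ only. The shadow of such a function is contained in the product of its one-dimensional shadow with $\mathbb R^{d-1}$, so we may work on the line. Let $t_0$ be the first coordinate of $x_0$, and fix $\eta>0$ with $1/2-8\eta\ge\theta$.

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $z=(t^R\chi(t)/R!)^{(R)}$. Then $z=1$ on $[-1,1]$, $\int z=0$, and
$$z(t)-z(2t)=\big(t^R(\chi(t)-\chi(2t))/R!\big)^{(R)}=u^+(t)+u^-(t),$$
where $u^\pm$ is supported in $\pm[1/2,2]$ and has $R$ vanishing moments. Hence
$$1-z(2^J(t-t_0))=\sum_{j=0}^{J-1}(u^++u^-)(2^j(t-t_0)),\qquad t\in[0,1].\tag{5.3}$$

*An unbalanced splitting.* Fix $p$ with $N2^{-p}\le1/8$. Let $\mathcal U$ be the space of continuous functions supported in $[1/2,3]$ with $R$ vanishing moments. Each has an $R$-fold primitive supported in $[1/2,3]$. By (5.2), for any $m\ge p$, $\mathcal U$ is spanned by its members supported in intervals $2^{-m}[k-1,k+1]$.

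Apply Lemma 5.1 with the functions $\phi^{(1)}_{p,k}$ that meet $[1/2,3]$. Their number does not depend on $m$. Split each $e_s=e_{s,1}+e_{s,2}$ by Lemma 5.2 at level $m$, and set
$$g_2=\sum_s\lambda_se_{s,2}\in G_m^2,\qquad g_1=u-g_2\in G_p^1 .$$
For $m=m(\eta)$ large, the $N2^{-p}$-neighbourhood of $\operatorname{supp}g_1$ and the $N2^{-m}$-neighbourhood of $\operatorname{supp}g_2$ lie in $[1/4,4]$, and the latter has measure at most $\eta$. Also $\|g_i\|_\infty\le C_\eta\|u\|_\infty$.

Write $2^jt_0=k+\xi$ with $k\in2^{-p}\mathbb Z$ and $0\le\xi<2^{-p}$. Split $u^+(\cdot-\xi)\in\mathcal U$ as above and substitute $2^jt-k$. We obtain
$$u^+(2^j(t-t_0))=g^+_{1,j}(t)+g_{2,j}^+(t).$$
The $i$-shadow of $g_{i,j}^+$ lies in $t_0+2^{-j}[1/8,4]$, and the $2$-shadow of $g^+_{2,j}$ has measure at most $\eta2^{-j}$. Treat $u^-$ in the same way on the left of $t_0$, with the two systems exchanged, so that the $1$-shadow of $g^-_{1,j}$ is the small one.

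*The two hypotheses.* Put
$$f_1=c_J+\Delta\sum_{j<J}(g_{1,j}^++g_{1,j}^-),\qquad f_2=c_J+\Delta-\Delta\sum_{j<J}(g_{2,j}^++g_{2,j}^-),$$
where the constant $c_J$ makes $\int_0^1f_1=1$. By (5.3), $f_2-f_1=\Delta z(2^J(\cdot-t_0))$ on $[0,1]$, so $\int_0^1f_2=1$ for large $J$. The supports have bounded overlap. Hence $|f_i-1|\le c_*$ for a fixed $\Delta=c_\eta>0$ and all $J$.

No shadow contains $t_0$. The $1$-shadows of the terms of $f_1$ meet $[t_0-h,t_0]$ in measure at most $\sum_{2^{-j}\le8h}\eta2^{-j}\le16\eta h$. The same holds for $f_2$ on the right of $t_0$. By (S), $f_i\in\mathcal F_i(\theta)$.

Finally, $f_2(t_0)-f_1(t_0)=\Delta$, while $f_1=f_2$ outside an interval of length $2^{2-J}$. For fixed $n$, the total variation distance between the two laws of the sample tends to $0$ as $J\to\infty$. Any estimator errs by at least $\Delta/2$ with probability at least $1/2-o(1)$ under one of them. Thus $\mathcal R_n(\theta)\ge\Delta^2/8$. □

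### 5.3. Proofs of the lower bound in Theorem 3.1 (ii) and of Proposition 4.1

Let $d\ge2$, let $\eta>0$ be small, and let $n$ be large. Put $J=\lceil3\log_2n\rceil$. Let $m$ be the smallest integer such that $w=2^{-m}$ satisfies $Jw^{d-1}\le\eta$, and put
$$A_n=w^{-(R+d-1)}\asymp(\ln n)^{1+R/(d-1)}.$$
We use the following elementary covering fact.

**(D)** *A set that misses $Q(x_0,2^{-j}/8)$ and fills at most a fraction $\delta$ of every dyadic cube of level $j$ fills at most a fraction $C\delta$ of every cube centred at $x_0$.*

*Step 1: the tubes.* Let $\beta(t)=(1-|t|)_+$, and define
$$\pi(t)=\sum_{k\in\mathbb Z}\frac1w\beta\Big(\frac{t-k-1/2}{w}\Big),\qquad\rho_j(x)=\prod_{v=1}^d\pi_{j,v}(x_v),\qquad\pi_{j,v}(t)=\pi(2^j(t-x_{0,v})).$$
The function $\pi$ is $1$-periodic with mean $1$. For $0\le j<J$,
$$\rho_{j+1}-\rho_j=\sum_{v=1}^d\Big(\prod_{v'<v}\pi_{j+1,v'}\Big)(\pi_{j+1,v}-\pi_{j,v})\Big(\prod_{v'>v}\pi_{j,v'}\Big).\tag{5.4}$$
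Apply Lemma 5.3 to the middle factor, as a function of $2^jx_v$. Its two parts are bounded by $Cw^{-R}$. We obtain $\rho_{j+1}-\rho_j=W_{j,1}+W_{j,2}$, where $W_{j,i}\in G^i_{j+m}$ is $2^{-j}$-periodic and
$$\|W_{j,i}\|_\infty\le CA_n,\qquad 2^{jd}\int_{[0,2^{-j}]^d}|W_{j,i}|\le Cw^{-R}.\tag{5.5}$$
Let $\Gamma=\{1/4,1/2,3/4\}+\mathbb Z$. The support of $W_{j,i}$ lies in the set $T_j$ of points $x$ such that at least $d-1$ coordinates of $2^j(x-x_0)$ are within $w$ of $\Gamma$.

*Step 2: the overlaps.* A point can belong to many $T_j$, so the sums $\sum_jW_{j,i}$ need a correction. The functions $\beta_{j,k}(x)=\prod_v\beta(2^jx_v-k_v)$, $k\in\mathbb Z^d$, form a partition of unity. For $j<J$, call $(j,k)$ *covered* if $\operatorname{supp}\beta_{j,k}$ meets $T_{j'}$ for some $0\le j'\le j-m$.

Apply Lemma 5.1 to all continuous functions supported in $[-1,1]^d$ and to the translates of $\Phi^{(1)}$ and $\Phi^{(2)}$ that meet this cube. After rescaling, (5.5) gives continuous functions $e_{j,k}$ supported in $\operatorname{supp}\beta_{j,k}$ such that
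$$\|e_{j,k}\|_\infty\le Cw^{-R},\qquad\beta_{j,k}W_{j,2}-e_{j,k}\in G_j^1\cap G_j^2 .$$
For each $j$ we take them to be translates of one function. Define
$$H=\sum_{(j,k)\text{ covered}}(\beta_{j,k}W_{j,2}-e_{j,k}),\qquad V_1=\sum_{j<J}W_{j,1}+H,\qquad V_2=\sum_{j<J}W_{j,2}-H.$$
These functions are $1$-periodic with mean zero, and $V_1+V_2=\rho_J-\rho_0$. We claim that
$$\|V_1\|_\infty+\|V_2\|_\infty\le CA_n.\tag{5.6}$$

We have
$$V_2=\sum_{\text{covered}}e_{j,k}+\sum_{\text{not covered}}\beta_{j,k}W_{j,2}.$$
The first sum is bounded by $CJw^{-R}\le CA_n$. For the second, fix $x$ and let $j_1$ be the first level with $x\in T_{j_1}$. If there is none, the sum vanishes at $x$. Otherwise only the levels $j\in[j_1,j_1+m)$ with $x\in T_j$ contribute.

If a number $y$ is within $w$ of $\Gamma$ and $2\le s\le m-3$, then $2^sy$ is within $1/8$ of an integer, and hence not within $w$ of $\Gamma$. So, among $m$ consecutive levels, each coordinate of $2^j(x-x_0)$ is within $w$ of $\Gamma$ at most four times. At most $4d$ levels therefore contribute. This bounds $V_2$. The bound on $V_1$ follows because $\|\rho_j\|_\infty\le w^{-d}\le A_n$.

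Define $T_j^*$ like $T_j$, with $(N+3)w$ in place of $w$. It contains the $i$-shadow of $W_{j,i}$. If $(j,k)$ is covered because of $T_{j'}$, both shadows of the corresponding term of $H$ lie within $(N+2)2^{-j}\le(N+2)w2^{-j'}$ of $T_{j'}$, and hence in $T^*_{j'}$. So the $i$-shadow of $V_i$ lies in $\bigcup_{j<J}T_j^*$.

Since $d\ge2$, the set $T_j^*$ misses $Q(x_0,2^{-j}/8)$. It fills at most a fraction $Cw^{d-1}$ of each dyadic cube of level $j$. By (D), the $i$-shadow of $V_i$ misses $x_0$ and fills at most a fraction $CJw^{d-1}\le C\eta$ of every cube centred at $x_0$.

*Step 3: the last scale.* The continuous functions supported in $[-1,1]$ are spanned by those supported in intervals of length $\eta$. By Lemma 5.1, there is a continuous $\sigma$, supported in at most $C$ such intervals inside $[-1,1]$, with $\beta-\sigma\in G_0^1\cap G_0^2$. It depends on $\eta$ but not on $n$, and $\int\sigma=1$. Put
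$$D=\beta^{\otimes d}-\sigma^{\otimes d},\qquad D_k=D(2^J\cdot-k),\qquad\rho_*(x)=\prod_v\sum_{k\in\mathbb Z}\sigma(2^Jx_v-k).$$
Then $D_k\in G_J^1\cap G_J^2$, $\|D_k\|_\infty\le C_\eta$ and $\sum_{k\in\mathbb Z^d}D_k=1-\rho_*$.

As in (5.4), Lemma 5.3 gives $\rho_*-\rho_J=W_{*,1}+W_{*,2}$, where each $W_{*,i}$ is a sum of $d$ products. In each product, choose one of the $d-1$ factors that were not split, say the one in the variable $x_v$. Multiply it by a continuous function of $x_v$ with values in $[0,1]$, equal to $0$ for $|x_v-x_{0,v}|\le n2^{-J}$ and to $1$ for $|x_v-x_{0,v}|\ge2n2^{-J}$. Call the resulting sums $V_{*,i}$.

The split factors are unchanged, so $V_{*,i}\in G^i_{J+m}$ and $\int_{[0,1]^d}V_{*,i}=0$. Also $\|V_{*,i}\|_\infty\le C_\eta A_n$. The $i$-shadow of $V_{*,i}$ misses $Q(x_0,2^{-J})$ and fills at most a fraction $C(\eta+w)\le C\eta$ of each dyadic cube of level $J$. So (D) applies to it.

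*Step 4: the two families.* Let $\mathcal K$ be the set of $k\in\{1,\dots,2^J-1\}^d$ at distance more than $n$ from $2^Jx_0$. For $\xi\in[-J/\eta,J/\eta]^{\mathcal K}$, define
$$f_{1,\xi}=1+\Delta\Big(\rho_0-1+V_1+V_{*,1}+\sum_{k\in\mathcal K}\xi_kD_k\Big),$$
$$f_{2,\xi}=1+\Delta\Big(-V_2-V_{*,2}+\sum_{k\in\mathcal K}(\xi_k-1)D_k\Big).$$
Both integrate to $1$ over the unit cube. By (5.6) and $J/\eta\le A_n$, the choice $\Delta=c_\eta/A_n$ gives $|f_{i,\xi}-1|\le c_*$. Moreover
$$f_{1,\xi}(x_0)=1-\Delta,\qquad f_{2,\xi}(x_0)=1.$$

Let $\mathcal Z$ be the set of $x\in[0,1]^d$ that are within $2^{-J}$ of the boundary or satisfy $\min_v|x_v-x_{0,v}|\le2n2^{-J}$. Then $|\mathcal Z|\le Cn^{-2}$, and on $[0,1]^d\setminus\mathcal Z$,
$$\frac{f_{1,\xi}-f_{2,\xi}}\Delta=(\rho_0-1)+(\rho_J-\rho_0)+(\rho_*-\rho_J)+(1-\rho_*)=0.\tag{5.7}$$

Under hypothesis $i$, draw the $\xi_k$ independently from the measure $\nu_i$ of Lemma 5.4. Call $k$ *active* if the coefficient of $D_k$ in $f_{i,\xi}$ is nonzero. This has probability at most $\eta$.

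For $s\ge0$, at most $n_s=(3\cdot2^sn)^d$ indices lie within $2^sn$ of $2^Jx_0$. By Chebyshev's inequality, more than $2\eta n_s$ of them are active with probability at most $1/(\eta n_s)$. Call $\xi$ *regular* if this happens for no $s$. Then $\xi$ is regular with probability $1-o(1)$.

The shadows of $D_k$ lie in $Q(2^{-J}k,(N+1)2^{-J})$. They can meet $Q(x_0,h)$ only if $n<\|k-2^Jx_0\|_\infty\le2^Jh+N+1$. For regular $\xi$, the shadows of the active terms therefore miss $x_0$ and fill at most a fraction $C\eta$ of every cube centred at $x_0$. Finally, the shadow of $\rho_0$ is at distance at least $1/2-w-\delta_0/2>h_0$ from $x_0$, so it misses $Q_0$.

By (S), for regular $\xi$ there is a set $\mathcal E_{i,\xi}\subset\mathcal E_i(f_{i,\xi})$ containing $x_0$ such that
$$f_{i,\xi}=f_{i,\xi}(x_0)\text{ on }\mathcal E_{i,\xi},\qquad|\mathcal E_{i,\xi}\cap Q(x_0,h)|\ge(1-C\eta)(2h)^d\quad(h\le h_0).\tag{5.8}$$
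Choosing $C\eta\le1-\theta$ gives $f_{i,\xi}\in\mathcal F_i(\theta)$.

*Step 5: the mixtures are indistinguishable.* Let $P_i$ be the law of the sample under $f_{i,\xi}$, averaged over $\xi$. Call $(x_1,\dots,x_n)$ *separated* if its points lie outside $\mathcal Z$ and are more than $2^{1-J}$ apart. Under either law, the design fails to be separated with probability at most $C(n|\mathcal Z|+n^22^{-Jd})=o(1)$.

For a separated configuration, the values $f_{i,\xi}(x_l)$ depend on disjoint sets of the $\xi_k$, so they are independent. By (5.7), each is the same affine function of $\xi$ under both hypotheses. Its first $J$ moments therefore agree under the two priors.

In the density model it follows that the densities of $P_1$ and $P_2$ coincide on separated configurations.

In the regression model, condition on a separated design. The responses are then independent Gaussian location mixtures. Let $\varphi$ be the standard normal density, and let $H_s$ be the Hermite polynomials, with $\int H_sH_{s'}\varphi=s!\,\mathbf 1_{s=s'}$. Then $\varphi(y-a)=\varphi(y)\sum_sa^sH_s(y)/s!$. Since $|f_{i,\xi}-1|\le1$, the Cauchy–Schwarz inequality bounds the $\mathbb L_1$ distance between the two laws of one response by $(\sum_{s>J}4/s!)^{1/2}=o(1/n)$.

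In both models, then, the total variation distance between $P_1$ and $P_2$ tends to $0$. Consequently, for large $n$ and every event $\mathcal A$, one of the following holds:

* $\mathcal A$ has probability at least $1/3$ under some $f_{1,\xi}$ with $\xi$ regular;
* its complement has probability at least $1/3$ under some $f_{2,\xi}$ with $\xi$ regular.

Taking $\mathcal A=\{\hat T\ge1-\Delta/2\}$ gives
$$\mathcal R_n(\theta)\ge\Delta^2/12\ge c_\eta(\ln n)^{-2-2R/(d-1)}.$$
This is the lower bound in (ii).

For Proposition 4.1, let $x_0$ be the centre of the cube. Choose $h_0$ and $\eta$ so that (5.8) gives $|\mathcal E_{i,\xi}|\ge1-\varepsilon$. Let $\mathcal A$ be the event that $|\{x:\tilde f(x)\ge1-\Delta/2\}|\ge1/2$. In either case above, with probability at least $1/3$, the error is at least $\Delta/2$ on a subset of $\mathcal E_{i,\xi}$ of measure at least $1/2-\varepsilon\ge1/4$. The integral in the proposition is thus at least $\Delta^2/48$. □

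### 5.4. Tools for the upper bounds

We first relate the condition $\Psi_{j,k,u}(x)\neq0$ to supports. The linear independence established in the next proof goes back to Lemarié and Malgouyres (1991).

**Lemma 5.5.** *For every wavelet system, $\phi$ and $\psi$ are nonzero almost everywhere on $[0,N]$.*

*Proof.* For $c\in\mathbb R^N$, put $F_c=\sum_{k=0}^{N-1}c_k\phi(\cdot+k)$. For $e\in\{0,1\}$ and $t\in[0,1]$, the refinement equation gives $F_c((t+e)/2)=F_{L_ec}(t)$. The entries of $L_ec$ are $\sqrt2\sum_kc_ka_{s+2k}$ for $e-N<s\le e$. For these $s$, we have $a_{s+2k}=0$ when $k\notin\{0,\dots,N-1\}$.

If $L_e$ were not onto, a nonzero sequence supported on $N$ consecutive integers would be orthogonal to all even shifts of $(a_s)$. It would then be a finite combination of even shifts of $((-1)^sa_{N-s})$, because the two families together form an orthonormal basis of $\ell_2$. But the extreme nonzero terms of such a combination are at least $N$ apart. So $L_0$ and $L_1$ are invertible.

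Suppose $F_c=0$ on $[0,1]$. Then $\langle F_c,\phi_{j,k}\rangle=0$ for all $\phi_{j,k}$ supported in $[0,1]$. For large $j$, these include the $N$ functions that live on a dyadic interval of level $j$ next to $1/2$. A product of the matrices $L_e$ thus annihilates $c$, and $c=0$.

Suppose now that $c\ne0$ and that $F_c$ vanishes on a subset of $[0,1]$ of positive measure. Rescale the dyadic intervals that shrink to a density point of this subset, and normalize. We obtain unit vectors $c^{(j)}$ with $\int_0^1|F_{c^{(j)}}|\to0$. A limit point contradicts the previous paragraph.

Finally, $\phi$ on each interval $[k,k+1]\subset[0,N]$, and $\psi$ on each $[k/2,(k+1)/2]\subset[0,N]$, is a rescaled $F_c$ with $c\ne0$. For $\psi$, one entry of $c$ is a nonzero multiple of $a_0$ or $a_N$. □

Let $f\in\mathcal F_\phi(\theta)$. Call a wavelet *large* if its level $j$ is at least $j_*$, its support meets $Q_0$, and $|d_{j,k,u}|>M2^{-j(\alpha+d/2)}$. Let $b$ be the sum of the large terms of the expansion of $f$, and let $g=f-b$. This is a decomposition in the spirit of Calderón and Zygmund (see Stein (1970)).

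**Lemma 5.6.** *Let $\phi$ be of class $C^r$, and let $0<\alpha'\le\alpha$ with $\alpha'<r$.*

(a) *The series $b$, summed level by level, converges uniformly on $Q_0$, and $b(x_0)=0$.*

(b) *The support $2^{-j}(k+[0,N_\phi]^d)$ of a large wavelet meets $\mathcal E_\phi(f)$ in a null set. Here $N_\phi$ is the support length of $\phi$.*

(c) *For each $h\le h_0$ there is a polynomial $p$ of degree at most $\lceil r\rceil-1$ with $|g-p|\le Ch^{\alpha'}$ on $Q(x_0,h)$, where $C$ does not depend on $f$.*

*Proof.* The expansion of the continuous function $f$ converges uniformly on $Q_0$. On $Q_0$, the sum $g_j$ of the terms of level $j\ge j_*$ that are not large is bounded by $C2^{-j\alpha}$. Every large wavelet vanishes on $\mathcal E_\phi(f)$. This gives (a) and, with Lemma 5.5, (b).

The $C^r$ seminorm of $g_j$ on $Q_0$ is at most $C2^{j(r-\alpha)}$, and the terms below level $j_*$ have bounded $C^r$ norm. Replace those terms, and each $g_j$ with $2^jh\le1$, by their Taylor polynomials at $x_0$. Replace the other $g_j$ by $0$. The error is at most $C\sum_{j\ge0}2^{-j\alpha'}\min(1,(2^jh)^r)\le Ch^{\alpha'}$. □

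**Lemma 5.7.** *Let $A\subset[0,1]$ be measurable with $|A|\ge1/2$. There is $\chi\in W^{R,\infty}(\mathbb R)$, supported in $[0,1]$, such that $\int\chi=1$, $\chi^{(R)}=0$ almost everywhere outside $A$, and $\|\chi^{(s)}\|_\infty\le C(R)$ for $s\le R$.*

*Proof.* By (5.1), a polynomial $p$ of degree at most $R$ satisfies $|p|\ge c\sup_{[0,1]}|p|$ outside a subset of $[0,1]$ of measure at most $1/4$. So the Gram matrix of $1,t,\dots,t^R$ in $\mathbb L_2(A)$ has a uniformly bounded inverse. There is thus a polynomial $p$ with bounded coefficients such that $\int_At^sp=0$ for $s<R$ and $\int_At^Rp=(-1)^RR!$. Take for $\chi$ the $R$-fold primitive of $p\mathbf 1_A$ that vanishes on $(-\infty,0]$. □

### 5.5. Proof of the upper bound in Theorem 3.1 (ii)

Put $K=\lfloor\log_2n/(8d)\rfloor$ and $\mathcal F=\bigcup_{\phi\in\mathcal L}\mathcal F_\phi(\theta)$. Write $\mu_f(A)=\int_Af$, and let $\|\mu\|=\sum_I|\mu(I)|$, where $I$ runs over the dyadic cubes of level $3K$ in $[0,1]^d$. We shall prove that, for large $n$ and all $f,\bar f\in\mathcal F$,
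$$|f(x_0)-\bar f(x_0)|\le C\big(K^{-1-R/(d-1)}+2^{2Kd}\|\mu_f-\mu_{\bar f}\|\big).\tag{5.9}$$

This suffices. Define $\hat\mu$ as in Section 4.2, and fix a sequence that is dense in $\mathcal F$ for the sup norm. Let $\hat f$ be its first member with $\|\hat\mu-\mu_{\hat f}\|\le\inf_{\bar f\in\mathcal F}\|\hat\mu-\mu_{\bar f}\|+1/n$. Then
$$\|\mu_{\hat f}-\mu_f\|\le2\|\hat\mu-\mu_f\|+\frac1n,\qquad E\|\hat\mu-\mu_f\|^2\le2^{3Kd}\sum_I\operatorname{Var}\hat\mu(I)\le\frac{C2^{3Kd}}n.$$
By (5.9), the risk of $\hat f(x_0)$ is at most $C(K^{-2-2R/(d-1)}+n^{-1/8})$.

We now prove (5.9). Write $f=g+b$ and $\bar f=\bar g+\bar b$, each in a basis for which it belongs to the class.

*Step 1: choice of a cube.* Let $U_l$ be the union of the supports of the large wavelets of $f$ and of $\bar f$ of level at most $l$. These sets increase with $l$, and $U_l$ is a union of dyadic cubes of level $l$. Put $h=2^{-K}$. By Lemma 5.6 (b),
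$$\Big|Q(x_0,h)\setminus\bigcup_lU_l\Big|\ge(2\theta-1)(2h)^d.$$
For $K\le j<2K$, let $\mathcal Q_j$ be the family of dyadic cubes of level $j$ that meet this set. They lie in $Q(x_0,2h)$, meet $U_j$ in a null set, and have total volume at least $(2\theta-1)(2h)^d$. For $Q\in\mathcal Q_j$ and $s\ge1$, put
$$\varepsilon_s(Q)=\frac{|Q\cap(U_{j+s}\setminus U_{j+s-1})|}{|Q|}.$$
For each $s$, disjointness gives $\sum_j\sum_{Q\in\mathcal Q_j}|Q|\varepsilon_s(Q)\le(4h)^d$.

Let $C_1=3\cdot2^d/(2\theta-1)$, and let $m$ be the largest integer with $2^{m(d-1)}\le K/(2C_1)$. The weights $2^{(s-m)(d-1)}$ for $s\le m$ and $2^{-(s-m)R}$ for $s>m$ have sum at most $3$. Averaging over the pairs $(j,Q)$ with weights $|Q|$, we find one pair such that
$$\sum_{s=1}^m2^{(s-m)(d-1)}\varepsilon_s(Q)+\sum_{s>m}2^{-(s-m)R}\varepsilon_s(Q)\le\frac{C_1}K.\tag{5.10}$$

*Step 2: choice of a test function.* Write $Q=Q_1\times\dots\times Q_d$. Let $O$ be the union of the dyadic cubes of level $j+m$ contained in $Q\cap U_{j+m}$. It is the union, over $1\le s\le m$, of $2^{sd}\varepsilon_s(Q)$ cubes of side $2^{-j-s}$. By (5.10), its projection $O_v$ on the $v$-th axis satisfies
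$$|O_v|\le2^{-j}\sum_{s=1}^m2^{s(d-1)}\varepsilon_s(Q)\le2^{-j-1}.$$
Lemma 5.7, rescaled, gives $\chi_v$ supported in $Q_v$ such that $\int\chi_v=1$, $\|\chi_v^{(s)}\|_\infty\le C2^{j(s+1)}$ for $s\le R$, and $\chi_v^{(R)}=0$ almost everywhere outside $Q_v\setminus O_v$. Put $\chi=\chi_1\otimes\dots\otimes\chi_d$.

*Step 3: the large wavelets.* Consider a large wavelet $\Psi$ of $f$ or $\bar f$, of level $l$ and support $I=I_1\times\dots\times I_d$. If $|I\cap Q|=0$, it is orthogonal to $\chi$.

Suppose that $|I\cap Q|>0$ and $I\cap Q\subset O$. Then $I_v\cap Q_v\subset O_v$, so each $\chi_v$ is a polynomial of degree less than $R$ on $I_v$. Since $\Psi$ has a factor with $R$ vanishing moments, it is again orthogonal to $\chi$.

In the remaining case, $l>j+m$, and $I$ contains a dyadic cube of level $l$ that lies in $Q\cap U_l$ but not in $U_{j+m}$. The number of such wavelets of level $l$ is at most
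$$C2^{(l-j)d}\sum_{m<s\le l-j}\varepsilon_s(Q).$$
Each has a coefficient of size at most $CB2^{-ld/2}$. Taylor's formula in a variable that carries a factor $\psi$ gives $|\langle\Psi,\chi\rangle|\le C2^{-ld/2}2^{jd}2^{-(l-j)R}$. Summing over $l$ and using (5.10),
$$|\langle b,\chi\rangle|+|\langle\bar b,\chi\rangle|\le C\sum_{s>m}2^{-sR}\varepsilon_s(Q)\le\frac{C2^{-mR}}K\le CK^{-1-R/(d-1)}.\tag{5.11}$$

*Step 4: conclusion.* All systems in $\mathcal L$ are of class $C^r$ for some $r\le1$. Use Lemma 5.6 with this $r$, so that the polynomials in (c) are constants. Since $\int\chi=1$ and $\|\chi\|_1\le C$,
$$|\langle g-\bar g,\chi\rangle-(f(x_0)-\bar f(x_0))|\le C2^{-K\alpha'}.$$
The function $\chi$ is bounded by $C2^{2Kd}$ and has Lipschitz constant at most $C2^{j(d+1)}$. Replacing it by its averages on the dyadic cubes of level $3K$ changes it by at most $C2^{j-3K}\le C2^{-K}$ in $\mathbb L_1$. Hence
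$$|\langle f-\bar f,\chi\rangle|\le C2^{2Kd}\|\mu_f-\mu_{\bar f}\|+C2^{-K}.$$
The last two displays and (5.11) give (5.9). □

### 5.6. Proofs of Theorem 3.1 (iii) and of Proposition 4.2

Let $d=1$, let $\phi$ be of class $C^r$ with $\alpha<r\le q$, and let $f\in\mathcal F_\phi(\theta)$. Put $F(t)=\int_{x_0}^tf$ and $Z_h=\sup_{|t-x_0|\le h}|\hat F(t)-F(t)|$.

*A deterministic bound.* Let $s,t\in Q_0$ lie outside the supports of all large wavelets. Each support is then contained in, or disjoint from, the interval between $s$ and $t$. Hence $\int_s^tb=0$.

By Lemma 5.6 with $\alpha'=\alpha$, for each $h\le h_0$ some primitive $P$ of $p$ satisfies $|F-P|\le Ch^{\alpha+1}$ almost everywhere on $\mathcal E_\phi(f)\cap Q(x_0,h)$. Also $|P'(x_0)-f(x_0)|\le Ch^\alpha$. Thus $\ell_h(P)\le Ch^{\alpha+1}+Z_h$.

Two subsets of $Q(x_0,h)$ of measure at least $2\theta h$ intersect in measure at least $(2\theta-1)2h$. So $|\hat P_h-P|\le2\ell_h(P)+1/n$ on a set of this measure, and (5.1) yields
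$$|\hat f_h-f(x_0)|\le C_2h^\alpha+C(q,\theta)\frac{Z_h+1/n}h,\tag{5.12}$$
where $C_2$ does not depend on $f$.

*Proof of (iii).* We have $|E\hat F-F|\le B/n$. Symmetrize $\hat F-E\hat F$ with random signs, order the design points on each side of $x_0$, and apply Doob's maximal inequality conditionally on the data. For $h\ge1/n$ this gives
$$EZ_h^2\le\frac CnE\big(Y_1^2\mathbf 1_{\{|X_1-x_0|\le h\}}\big)+\frac C{n^2}\le\frac{Ch}n .$$
With $h=n^{-1/(2\alpha+1)}$ and $q=\lceil r\rceil$, (5.12) gives the upper bound.

The lower bound is the classical two-point argument (Tsybakov (2009), Chapter 2). With the same $h$, compare the constant $1$ with $1+ch^\alpha u((\cdot-x_0)/h)$, where $u$ is smooth and compactly supported, $u(0)=1$ and $\int u=0$. Since $R\ge r>\alpha$, the coefficients of level $j\ge j_*$ are at most
$$Cc\,2^{-j/2}h^\alpha\min(1,(2^jh)^{-R})\le Cc\,2^{-j(\alpha+1/2)}.$$
So both functions belong to $\mathcal F_\phi(\theta)$ for small $c$. In both models the Kullback–Leibler divergence between the laws of the sample is at most $Cc^2nh^{2\alpha+1}=Cc^2$. Hence $\mathcal R_n(\theta)\ge ch^{2\alpha}$. □

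*Proof of Proposition 4.2.* For every interval $I$ and every integer $s\ge2$, we have $E|Y_1\mathbf 1_I(X_1)|^s\le s!\,C(B)^s|I|$. Apply Bernstein's inequality, with a union bound over the grid points and the bandwidths. With probability at least $1-1/n$, we get $Z_h\le C(B)\sqrt{h\ln n/n}$ for all bandwidths considered.

Let $h_*$ be the largest of them with $C_2h_*^\alpha\le\sqrt{\ln n/(nh_*)}$. For large $n$, we have $h_*\le h_0$ and $h_*\asymp(\ln n/n)^{1/(2\alpha+1)}$. On the above event, (5.12) gives
$$|\hat f_h-f(x_0)|\le\kappa\sqrt{\ln n/(nh)}\quad\text{for all }h\le h_*,$$
with $\kappa=\kappa(\theta,q,B)$. Hence $\hat h\ge h_*$, and $|\hat f_{\hat h}-f(x_0)|\le3\kappa\sqrt{\ln n/(nh_*)}$. Truncation does not increase the error, and the complementary event contributes at most $4B^2/n$ to the risk. □
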